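# Single-Scan Estimation of Pixel-Averaged Noise Statistics of Convex MAP Estimators for Linear Models with Known Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The noise in an edge-preserving maximum *a posteriori* (MAP) reconstruction depends on the unknown true image, and formulas that substitute an estimate for that image can remain biased however many pixels are averaged. We show that pixel-averaged noise statistics can nevertheless be estimated consistently from one scan. The model is linear with Gaussian noise of known covariance, the energy function of the prior is convex, and the objective function is strongly convex (full column rank suffices). The prior need not be smooth or local, and the true image is arbitrary. For an $n$-pixel image, an explicit combination of $O(\log n)$ reconstructions estimates the average variance, or the noise power in a given band, with error $O(\log\log n/\log n)$, in units set by the Lipschitz constant of the estimator. The same rate holds for pixel averages of bounded Lipschitz statistics of any fixed number of repeated scans. Conversely, no method estimates the average variance at a polynomial rate uniformly over convex priors. We also give a faster rate for local, well-conditioned 2-D models with Huber-type priors, and a covariance estimate for Lipschitz estimators from Poisson data with bounded means.**

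***Index Terms*—Bayesian methods, covariance estimation, image reconstruction, image restoration.**

## I. Introduction

Edge-preserving priors, such as those in [1], lead to nonlinear estimators whose noise depends on the object being imaged. Fessler, Erdoğan, and Wu [2] derived the exact density of such estimators for linear Gaussian models. They left open whether the covariance approximation of [3] could be extended to this setting, and they drew attention to the marginal distributions of the pixels. Their density is a function of the true image, so it cannot be evaluated for a real scan. This paper asks which of these noise properties can be recovered from the scan itself.

Existing covariance predictors [3]–[6] rely on linearization or related approximations. Linearization and the parametric bootstrap are both inconsistent even when the two-pixel model of [2] is repeated across an image (Section V). We give an explicit randomized formula whose pixel averages are consistent, uniformly over all true images and all convex priors, provided the objective function is strongly convex. We extend it to averages of Lipschitz functionals of the marginal distributions. The general rates are logarithmic, and we prove that they cannot be made polynomial.

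This paper complements the work on risk estimation begun by Stein [7]–[9], which recovers the *sum* of squared bias and variance. We know of no earlier method that separates the two terms consistently in this generality. The theory of smooth functionals of a Gaussian mean [10] requires the total noise energy to be small, whereas here it is proportional to $n$.

Several of our tools have precedents. Adding noise and then extrapolating goes back to [11], and slightly inflated noise levels are used in [9]. Hermite expansions of a variance are classical, e.g., [12]. Our extrapolation problem is close to one solved by complex analysis in population recovery [13], [14], and our lower bound uses moment matching as in [14], [15]. The new steps are to extrapolate in the *correlation* along a Markov chain of synthetic scans, and to construct a convex prior whose variance is hidden from the data.

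## II. Problem

Let $\tilde x\in\mathbb R^n$ be the true image and $A$ a known $m\times n$ system matrix. After whitening by the known noise covariance, the measurement is
$$Y=\theta+W,\qquad \theta=A\tilde x,\qquad W\sim N(0,I_m).$$
For a prior with energy function $R$, the MAP estimate is $\hat X=g(Y)$, where
$$g(y)=\arg\min_x\ \tfrac12\|y-Ax\|^2+R(x). \tag{1}$$
All expectations are conditional on $\tilde x$. Since $g$ depends only on the projection of $y$ onto the range of $A$, we may take $m\le n$. We do so except in Sections III-F and IV. We make two assumptions.

- A1) $R:\mathbb R^n\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous.
- A2) For some $L<\infty$, the function $\frac12\|Ax\|^2+R(x)-\|x\|^2/(2L^2)$ is convex.

A1 covers the Huber, generalized Gaussian, and total variation priors, with or without nonnegativity constraints. If $A$ has full column rank, as in [2], then A2 holds with $L^2=\|(A'A)^{-1}\|$, the largest noise variance of least squares in any direction.

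These assumptions imply
$$\|g(y_1)-g(y_2)\|\le L\|y_1-y_2\|. \tag{2}$$
To see this, put $d=g(y_1)-g(y_2)$ and $s=(Ad)'(y_1-y_2)$. By the optimality conditions and monotonicity of subdifferentials, A1 gives $s\ge\|Ad\|^2$ and A2 gives $s\ge\|d\|^2/L^2$. The first inequality and Cauchy–Schwarz give $s\le\|y_1-y_2\|^2$, and (2) follows. Theorems 1 and 2 use only (2), so they apply to any Lipschitz reconstruction method with $m\le n$.

Define
$$K_\tau\triangleq\operatorname{Cov}\,g(\theta+\sqrt\tau\,W),\qquad K\triangleq K_1=\operatorname{Cov}\hat X .$$
Our first goal is to estimate $\operatorname{tr}(SK)$ from $Y$, for a given symmetric matrix $0\preceq S\preceq I$. A diagonal $S$ gives the variance in a region, and a bandpass filter gives the noise power in a band. Our second goal is to estimate averages of functionals of the marginal distributions of $\hat X$.

Throughout, $\varepsilon_n\triangleq\log\log n/\log n$ with $n\ge16$. The letters $C$ and $c$ denote positive constants that may change from line to line and are universal unless stated otherwise. For a standard Gaussian vector $W$ we use the Poincaré inequality $\operatorname{Var}f(W)\le E\|\nabla f(W)\|^2$ and, for $\lambda$-Lipschitz $f$, the bound
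$$P\big[|f(W)-Ef(W)|\ge s\big]\le2e^{-s^2/(2\lambda^2)}. \tag{3}$$
(See [16] for both.) In particular, $K_\tau\preceq\tau L^2I$.

## III. Solution

Our main results are the estimators (7) and (11), with the error bounds in Theorems 1 and 2, and the converse in Theorem 3.

### A. The Basic Idea

If $D$ is the difference of reconstructions from two independent scans, then $K=\frac12E[DD']$. One scan can be split into the independent pair $Y\pm\xi$, with $\xi\sim N(0,I)$. This doubles the noise variance, and for nonlinear $g$ one cannot simply rescale $K_2$ to obtain $K$.

If we add only a little noise, we obtain synthetic scans with almost the correct variance, but with a correlation $\rho$ close to one. At fixed total variance, $E[DD']$ is a power series in $\rho$ whose coefficients are controlled independently of the dimension. We can therefore extrapolate to $\rho=0$. Extrapolation amplifies random errors exponentially in its order. Averaging over pixels reduces those errors by about $n^{-1/2}$, so we can afford an order proportional to $\log n$.

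### B. General Extrapolation

The first lemma is a case of classical rational approximation with prescribed poles [17].

*Lemma 1:* For $0<h<1$ and an integer $k\ge1$, let $\delta=e^{-hk/2}$ and
$$\rho_i=1-\frac{ih}{k},\qquad w_i=(1-\rho_i^2)\prod_{l\ne i}\frac{\rho_l(1-\rho_i\rho_l)}{\rho_l-\rho_i}, \tag{4}$$
where $i,l\in\{1,\dots,k\}$. Then $q(s)\triangleq\sum_iw_i\rho_i^s$ satisfies
$$|q(0)-1|\le\delta,\qquad |q(s)|\le\delta\quad(s=1,2,\dots), \tag{5}$$
and $\sum_i|w_i|\le6^k$.

*Proof:* Let $B(z)=\prod_l(\rho_l-z)/(1-\rho_lz)$. Then $B(0)=\prod_l\rho_l\le\delta$ and $B(\infty)=1/B(0)$. Thus $1-B(0)B(z)$ vanishes at infinity, and its partial fraction expansion is
$$1-B(0)B(z)=\sum_i\frac{w_i}{1-\rho_iz}=\sum_{s\ge0}q(s)z^s .$$
Since $|B|=1$ on the unit circle, the Taylor coefficients of $B$ have modulus at most one. This proves (5). Next, $1-\rho_i\rho_l\le(i+l)h/k$, so
$$|w_i|\le\prod_{l\ne i}\frac{i+l}{|i-l|}=\frac12\binom{k+i}{i}\binom ki\le2^{k+i}\binom ki .$$
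The sum over $i$ is at most $6^k$. □

The second lemma shows which correlations one scan can supply.

*Lemma 2:* Let $\tau=1+t$, and let $r_1,\dots,r_{M-1}\in(0,1)$ satisfy $\sum_a(1-r_a)\le t$. From $Y$, without knowing $\theta$, one can generate
$$Y^a=\theta+\sqrt\tau\,Z^a,\qquad a=1,\dots,M,$$
where $Z^1,\dots,Z^M$ is a Gauss–Markov chain with $N(0,I)$ marginals and $\operatorname{Cov}(Z^a,Z^{a+1})=r_aI$.

*Proof:* Let $\Omega$ be the $M\times M$ covariance matrix of one coordinate of this chain, and let $\mathbf 1$ be the vector of ones. The density of the chain shows that
$$z'\Omega^{-1}z=z_1^2+\sum_a\frac{(z_{a+1}-r_az_a)^2}{1-r_a^2}.$$
Hence $\mathbf 1'\Omega^{-1}\mathbf 1=1+\sum_a(1-r_a)/(1+r_a)\le\tau$. By Cauchy–Schwarz, $\tau\Omega-\mathbf 1\mathbf 1'\succeq0$. Independently of $Y$, draw a centered Gaussian vector $(\xi^1,\dots,\xi^M)$ with covariance $(\tau\Omega-\mathbf 1\mathbf 1')\otimes I_m$, and set $Y^a=Y+\xi^a$. □

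The transition operator of the chain is $T_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}\,W)$. By Mehler's formula [18], $T_\rho$ multiplies the Hermite component of total degree $s$ by $\rho^s$. In particular, $T_0f=Ef(W)$. Thus (5) says that
$$\Big\|\sum_iw_iT_{\rho_i}-T_0\Big\|\le\delta \tag{6}$$
as an operator on the Gaussian $L^2$ space, in every dimension.

### C. General Case for MAP Covariance

Fix $0<t<1$ and $k\ge1$, and use (4) with $h=t$. For each $i$, generate a pair $(Y^1,Y^2)$ by Lemma 2 with $r_1=\rho_i$, and let $D_i=g(Y^1)-g(Y^2)$. Our estimate is
$$\boxed{\hat K=\frac12\sum_{i=1}^kw_i\,D_iD_i'.} \tag{7}$$
It requires $2k$ reconstructions. Up to scaling, each term is a random finite-difference version of the linearized covariance $\nabla g\,\nabla g'$ of [3].

*Theorem 1:* Assume A1 and A2, and let $\tau=1+t$ and $\delta=e^{-tk/2}$. For every true image,
$$(1-2\delta)K_\tau\preceq E\hat K\preceq(1+2\delta)K_\tau . \tag{8}$$
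For each fixed $0\preceq S\preceq I$, writing $v=\operatorname{tr}(SK_\tau)$,
$$E\,|\operatorname{tr}(S\hat K)-v|\le2\delta v+4\cdot6^kL\sqrt v . \tag{9}$$
If $k=\lceil(\log n)/5\rceil$ and $t=10\varepsilon_n<1$, then at the *actual* noise level
$$\frac1nE\,|\operatorname{tr}(S\hat K)-\operatorname{tr}(SK)|\le CL^2\,\frac{\log\log n}{\log n}. \tag{10}$$

*Proof:* Fix $u\in\mathbb R^n$. Let $\alpha_s$ be the squared norm of the degree-$s$ Hermite component of $z\mapsto u'g(\theta+\sqrt\tau z)$. Then
$$u'K_\tau u=\sum_{s\ge1}\alpha_s,\qquad \tfrac12E(u'D_i)^2=\sum_{s\ge1}(1-\rho_i^s)\alpha_s .$$
Hence $u'(E\hat K)u=\sum_{s\ge1}(q(0)-q(s))\alpha_s$, and (5) gives (8). The same identities give $E[D_iD_i']\preceq2K_\tau$.

The vector $D_i$ is a $2L\sqrt\tau$-Lipschitz function of a standard Gaussian vector in $\mathbb R^{2m}$. By the Poincaré inequality and $S^2\preceq S$,
$$\operatorname{Var}\big(\tfrac12D_i'SD_i\big)\le4L^2\tau\,E\|SD_i\|^2\le16L^2v .$$
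By the triangle inequality, $\operatorname{tr}(S\hat K)$ has standard deviation at most $4\cdot6^kL\sqrt v$. Together with (8), this proves (9). So far we have not used $m\le n$.

Finally, $\sqrt v$ is the $L^2$ norm of $S^{1/2}g(\theta+\sqrt\tau W)$ after centering. Thus (2) gives
$$\big|\sqrt v-\sqrt{\operatorname{tr}(SK)}\big|\le L(\sqrt\tau-1)\sqrt m\le Lt\sqrt n/2 .$$
Both traces are at most $2L^2n$, so they differ by at most $2L^2tn$. The stated parameters give $\delta\le1/\log n$ and $6^k\le6n^{0.36}$, and (10) follows. □

At a fixed inflated noise level, (9) is a *relative* error bound with a polynomial rate. If $v\ge L^2d$ for some $d>1$, then $k=\lceil(\log d)/5\rceil$ gives an error of at most $Cd^{-t/10}v$, whatever the size of the image.

Theorem 1 also yields the bias. Suppose $A$ has full column rank and $L^2=\|(A'A)^{-1}\|$. The map $e(y)=g(y)-(A'A)^{-1}A'y$ is $2L$-Lipschitz, and
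$$\beta^2\triangleq\|E\hat X-\tilde x\|^2=E\|e(Y)\|^2-\operatorname{tr}\operatorname{Cov}e(Y).$$
Estimate the first term by $\|e(Y)\|^2$, whose variance is at most $16L^2(\beta^2+4L^2n)$ by the Poincaré inequality. Estimate the second by applying (7) to $e$. The resulting mean absolute error is at most $CL^2n\varepsilon_n+4L\beta$.

### D. General Case for Marginal Distributions

Let $\hat X^1,\dots,\hat X^M$ be the reconstructions that $M\ge2$ independent scans would produce. Consider
$$\Theta=\frac1n\sum_{j=1}^nE\,\phi_j(\hat X_j^1,\dots,\hat X_j^M),$$
where the given functions $\phi_j$ satisfy $|\phi_j|\le1$ and $|\phi_j(u)-\phi_j(v)|\le\|u-v\|_\infty/L$.

To define the estimate, choose units in which $L=1$, and set
$$t=128M^3\varepsilon_n,\qquad h=t/M,\qquad k=\lfloor(\log n)/(8M)\rfloor .$$
If $t\ge1$, put $\hat\Theta=0$. Otherwise, let $\Lambda(s)=\max(1-|s|,0)$ and form the multilinear interpolant
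$$\bar\phi_j(u)=\sum_{v\in t\mathbb Z^M}\phi_j(v)\prod_{a=1}^M\Lambda\Big(\frac{u_a-v_a}{t}\Big).$$
For each $\mathbf i\in\{1,\dots,k\}^{M-1}$, generate $Y^{1,\mathbf i},\dots,Y^{M,\mathbf i}$ by Lemma 2 with $r_a=\rho_{i_a}$. This is possible because $(M-1)h\le t$. Define
$$\boxed{\hat\Theta=\sum_{\mathbf i}w_{i_1}\cdots w_{i_{M-1}}\ \frac1n\sum_{j=1}^n\bar\phi_j\big(g_j(Y^{1,\mathbf i}),\dots,g_j(Y^{M,\mathbf i})\big).} \tag{11}$$

*Theorem 2:* Under A1, A2, and the stated conditions on $\phi_j$, for every true image,
$$E|\hat\Theta-\Theta|\le CM^{7/2}\,\frac{\log\log n}{\log n}.$$

*Proof:* The case $t\ge1$ is trivial. If $t<1$, then $k\ge(\log n)/(16M)$, so
$$\delta\le(\log n)^{-4M},\qquad\sum_{\mathbf i}|w_{i_1}\cdots w_{i_{M-1}}|\le6^{kM}\le n^{1/4}. \tag{12}$$
The interpolant satisfies $|\bar\phi_j-\phi_j|\le t$ and is 1-Lipschitz in each argument.

We first bound the fluctuations. Each $Z^a$ is a linear function, of norm one, of a standard Gaussian vector in $\mathbb R^{mM}$. By (2) and Cauchy–Schwarz, each pixel average in (11) is an $M\sqrt{2/n}$-Lipschitz function of that vector. By (12), $\hat\Theta$ has standard deviation at most $\sqrt2Mn^{-1/4}$.

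Next let $\bar\Theta$ be defined like $\Theta$, but with $\bar\phi_j$ in place of $\phi_j$ and with independent scans of variance $\tau=1+t$. Couple these scans to those of variance one by rescaling the noise. Then (2) and Cauchy–Schwarz give
$$|\bar\Theta-\Theta|\le t+(\sqrt\tau-1)\sqrt{Mm/n}\le2\sqrt M\,t .$$

It remains to compare $E\hat\Theta$ with $\bar\Theta$. Fix $j$, and write $G(z)=g_j(\theta+\sqrt\tau z)$. For a grid point $v$, let $f_a=\Lambda((G-v_a)/t)$. By the Markov property,
$$E\prod_af_a(Z^a)=\big\langle f_1,\ T_{r_1}\big(f_2\,T_{r_2}(\cdots T_{r_{M-1}}f_M)\big)\big\rangle .$$
The weighted sum in (11) replaces every transition operator by $\sum_iw_iT_{\rho_i}$. Independent scans correspond to replacing each one by $T_0$. Multiplication by $f_a$ is a contraction on $L^2$. By (6), the two expressions therefore differ by at most $(1+\delta)^{M-1}-1\le2M\delta$.

Let $H=2\sqrt{\log n}$, and call $v$ central if $|v_a-EG|\le H+1$ for all $a$. There are at most $((2H+3)/t)^M\le(\log n)^{2M}$ central points. Together they contribute at most $2M(\log n)^{-2M}$ to the difference.

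The other terms of $\bar\phi_j$ have a sum that is bounded by one and vanishes unless $|G(Z^a)-EG|\ge H$ for some $a$. By (3), this event has probability at most $2M/n$, whatever the correlations. Using (12) and averaging over $j$,
$$|E\hat\Theta-\bar\Theta|\le2M(\log n)^{-2M}+4Mn^{-3/4}.$$
Adding the three bounds proves the theorem. □

Because $M$ may grow with $n$, we can treat the marginal distributions themselves. Let $\nu_j$ be the distribution of $\hat X_j$. Let $d_W$ be the Wasserstein distance, i.e., the $L^1$ distance between distribution functions.

*Corollary 1:* Assume A1 and A2. Let $\Psi_j$ be functionals with $|\Psi_j|\le1$ and $|\Psi_j(\mu)-\Psi_j(\nu)|\le d_W(\mu,\nu)/L$. Then $n^{-1}\sum_j\Psi_j(\nu_j)$ can be estimated from one scan with mean absolute error at most $C\varepsilon_n^{1/8}$, for every true image.

*Proof:* Let $\phi_j(u)$ be the value of $\Psi_j$ at the empirical distribution of $u_1,\dots,u_M$. It satisfies the conditions of Theorem 2. Let $F_j$ be the distribution function of $\nu_j$. For $M$ independent draws, the expected distance from the empirical distribution to $\nu_j$ is at most
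$$M^{-1/2}\int\sqrt{F_j(1-F_j)}\le CLM^{-1/2},$$
by (3). The total error is at most $C(M^{-1/2}+M^{7/2}\varepsilon_n)$. Take $M=\lceil\varepsilon_n^{-1/4}\rceil$. □

For example, let $\Psi_j(\nu)$ be the distance from $\nu$ to the family of Gaussian distributions, divided by $L$ and capped at one. One scan then measures how nearly Gaussian the pixel marginals are on average, a property examined numerically for two pixels in [2].

### E. Limits on the Rate

One might suspect that the slow rate in (10) is a defect of our method. The following theorem, proven in Appendix A, rules out every polynomial rate, even for denoising with a smooth prior.

*Theorem 3:* Let $A=I$. For every sufficiently large $n$, there is an infinitely differentiable energy function with $\frac13I\preceq\nabla^2R\preceq3I$ such that every estimator $\hat V$ based on $Y$, randomized or not, satisfies
$$\sup_{\|\tilde x\|_\infty\le\log n}\ \frac1nE|\hat V-\operatorname{tr}K|\ \ge\ \exp\big(-C(\log n\,\log\log n)^{2/3}\big).$$
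The same lower bound holds for the squared bias $\|E\hat X-\tilde x\|^2$. For the same prior and images, the sum of these two quantities, divided by $n$, can be estimated with error at most $n^{-1/2+o(1)}$.

By Theorems 1 and 3, the minimax error for the average variance under A1 and A2, with $L=1$, tends to zero, but more slowly than every power of $n$.

### F. Practical Special Cases

The prior in Theorem 3 couples large blocks of pixels and is not a pairwise Markov random field. For local models we obtain a faster rate, which depends only on the size of the region of interest. Assume the following for some constant $b\ge1$.

- A3) The pixels are distinct sites of $\mathbb Z^2$, and $A'A\succeq I/b$.
- A4) $R(x)=\sum_l\psi_l(d_l'x)$, where each $\psi_l$ is convex with a $b$-Lipschitz derivative.
- A5) Each row of the whitened matrix $A$, and each vector $d_l$, is assigned to a site, with at most $b$ per site. Its entries are bounded in magnitude by $b$ and vanish at pixels farther than $b$ from that site.

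These conditions hold for denoising or well-conditioned local deblurring with the Huber prior. The next result is proven in Appendix B.

*Corollary 2:* Under A3–A5, the average variance over any given set of $N$ pixels can be estimated from one scan with mean absolute error at most
$$C\exp\big(-c(\log N)^{2/3}\big),$$
for every true image. Here $C$ and $c$ depend only on $b$.

## IV. Poisson Measurements

Now let $Y_1,\dots,Y_m$ be independent Poisson variables with unknown means $\theta_i\le\lambda$, and let $g$ satisfy (2) on count vectors. One example is the penalized least-squares estimator (1). Another is the Poisson MAP estimator with nonnegative $A$ and $x$, background means at least $r>0$, and a $\gamma$-strongly convex $R$. In that case a change $\Delta y$ in the data changes the gradient of the log-likelihood by at most $\|A\|\|\Delta y\|/r$, so one can take $L=\|A\|/(\gamma r)$.

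We replace added noise by thinning. Let $\tau=1+t$ and $1-t\le\rho<1$. Independently assign each count to both synthetic scans with probability $\rho/\tau$, and to each scan alone with probability $(1-\rho)/\tau$. Otherwise discard it. Define $\hat K$ by (7) using these pairs.

*Theorem 4:* In this setting, let $k=\lceil(\log m)/10\rceil$ and $t=20\varepsilon_m<1$. For each fixed $0\preceq S\preceq I$,
$$\frac1mE\,|\operatorname{tr}(S\hat K)-\operatorname{tr}(S\operatorname{Cov}g(Y))|\le CL^2\sqrt{\varepsilon_m},$$
where $C$ depends only on $\lambda$.

*Proof:* Take $L=1$. We have $Y^1=N^0+N^1$ and $Y^2=N^0+N^2$, where $N=(N^0,N^1,N^2)$ has $3m$ independent Poisson entries. Each synthetic scan has means $\mu_i=\theta_i/\tau$, and
$$E\big[e^{-\mu_iz}(1+z)^{Y_i^2}\,\big|\,Y^1\big]=e^{-\mu_i\rho z}(1+\rho z)^{Y^1_i}.$$
These are generating functions of the Poisson–Charlier orthogonal polynomials [18]. Conditional expectation therefore multiplies the component of total degree $s$ by $\rho^s$. So (8) holds as before, with $K_\tau=\operatorname{Cov}g(Y^1)$ and $\delta\le1/\log m$.

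By (2), both $K_\tau$ and $\operatorname{Cov}g(Y)$ have trace at most $\lambda m$. Also $E\|Y-Y^1\|^2\le Ctm$. As in Theorem 1, their $S$-weighted traces differ by at most $Cm\sqrt t$.

For the fluctuations, note that $U=\|S^{1/2}D_i\|$ is a 3-Lipschitz function of $N$. Define
$$U_\eta(N)=\min_z\{U(z)+\eta\|N-z\|^2\},$$
where $z$ ranges over count vectors. Then $0\le U-U_\eta\le9/(4\eta)$, and a minimizer satisfies $\eta\|N-z\|\le3$. If resampling entry $l$ changes it by $h_l$, then $U_\eta$ increases by at most $2\eta(N-z)_lh_l+\eta h_l^2$. The Efron–Stein inequality [16] bounds the variance by the sum of the expected squares of the positive parts of these increments. Thus
$$\operatorname{Var}U_\eta\le72\,E\max_lh_l^2+2\eta^2\sum_lEh_l^4\le C(\sqrt m+\eta^2m).$$
Taking $\eta=m^{-1/4}$ gives $\operatorname{Var}U\le C\sqrt m$. Since $EU^2\le2\lambda m$,
$$E|U^2-EU^2|\le3(EU^2\cdot\operatorname{Var}U)^{1/2}\le Cm^{3/4}.$$
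The weights multiply this by at most $6^k\le6m^{0.18}$. Adding the bounds completes the proof. □

## V. Simple Two-Pixel Example

To see why the usual methods fail, let $A=I$ and
$$R(x)=\sum_{i=1}^{n/2}\psi(x_{2i-1}-x_{2i}),$$
where $\psi$ is a Huber potential or a generalized Gaussian potential with $1\le p<2$. In each pair, the normalized sum of the measurements passes through unchanged. The normalized difference $U\sim N(\mu,1)$ is mapped to $s(U)$, where the derivative $\dot s\ge0$ is even, nonconstant, and nondecreasing in $|u|$. The total variance of the pair is $1+v(\mu)$, with $v(\mu)=\operatorname{Var}s(U)$.

For an independent copy $U^*$, we have $v(\mu)=\frac12E(\int_{U^*}^U\dot s)^2$. The midpoint of this interval is independent of its length. For each length, the squared integral is a nondecreasing, nonconstant function of the absolute value of the midpoint. Hence $v(\mu)>v(0)$ for $\mu\ne0$.

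Now let $\tilde x=0$ and $n\to\infty$. Linearization at the observed data converges to $E\dot s(U)^2$ in place of $v(0)$. This is strictly larger, since only affine functions attain equality in the Poincaré inequality. For $\psi(u)=|u|/\sqrt2$, the two values are $0.317$ and $0.151$. The parametric bootstrap converges to $Ev(U)$ when centered at $Y$, and to $Ev(s(U))$ when centered at $\hat X$. Both exceed $v(0)$. By Theorem 1, the estimate (7) converges to the correct value.

## VI. Conclusion

For linear models with known Gaussian noise, convex priors, and strongly convex objectives, the estimators (7) and (11) recover from one scan the pixel-averaged statistics that repeated scans would measure. Separating bias from variance is thus possible, but provably harder than estimating their sum.

The results concern averages, not individual pixels. The error in (10) is measured against $L^2$, so it says little when the average variance is far smaller. The constants are not optimized, and we make no claim about accuracy at practical image sizes. The exact minimax rate, between the bounds of Theorems 1 and 3, remains open.

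## Appendix A
## Proof of Theorem 3

We build a block of pixels whose variance depends on whether any of its true values lies at a threshold. Noise brings other pixels close enough to the threshold to conceal this. (Faces placed at the extreme-value level of the noise also appear in [19].) Set
$$\ell=\lceil\log n\rceil,\quad a=(\ell\log\ell)^{1/3},\quad r=\lceil ae^{a^2/2}\rceil,\quad\eta=\frac{2\log\ell}{a},\quad D=\Big\lfloor\frac{\ell}{100\eta}\Big\rfloor .$$
For large $n$, we have $2\ell\le D\le\ell^2\le r=n^{o(1)}$, $\ell^2/D\le Ca^2$, and $a\le\log n$.

*The prior:* Fix a smooth odd function $\chi$ with $|\chi|\le1$ and $\chi(s)=1$ for $s\ge1$. For $y=(y_0,\dots,y_r)$, let
$$f(y)=\prod_{i=1}^r\chi(ay_i),\qquad\omega(y)=f(y)\sin y_0,\qquad\varphi(y)=\tfrac14\|y\|^2+\kappa\,\omega(y).$$
The first and second partial derivatives of $\omega$ are bounded by $Ca^2$. Choose $\kappa=c/(a^2r)$ so that $\kappa\|\nabla\omega\|\le1$ and $\kappa\|\nabla^2\omega\|\le\frac14$. Then $\frac14I\preceq\nabla^2\varphi\preceq\frac34I$.

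Let $\varphi^*$ be the convex conjugate of $\varphi$, and use the block energy $\varphi^*(x)-\frac12\|x\|^2$. It is smooth, with Hessian between $\frac13I$ and $3I$. The MAP estimate minimizes $\varphi^*(x)-x'y$, so it equals $\nabla\varphi(y)=y/2+\kappa\nabla\omega(y)$. Use $B=\lfloor n/(r+1)\rfloor$ such blocks. Give each remaining pixel energy $x^2/2$ and true value zero.

*The variance of a block:* Let $\theta_0=0$. Since $E\sin Y_0=0$, Gaussian integration by parts gives $\operatorname{tr}\operatorname{Cov}(Y,\nabla\omega(Y))=E\operatorname{tr}\nabla^2\omega(Y)=0$. Also $E\nabla\omega(Y)=(e^{-1/2}Ef(Y),0,\dots,0)$. The total variance of the block is therefore
$$V(\theta)=\frac{r+1}4+\kappa^2E\|\nabla\omega(Y)\|^2-\frac{\kappa^2}{e}\big(Ef(Y)\big)^2, \tag{13}$$
and $0\le V(\theta)-(r+1)/4\le1$.

Given $J\in\{0,\dots,D\}$, set $\theta_i=0$ at $J$ uniformly chosen positions among $1,\dots,r$. At the other positions, set $\theta_i=\pm a$ with independent fair signs. If $J\ge1$, then $Ef(Y)=0$. If $J=0$, then $(Ef(Y))^2$ does not depend on the signs, and
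$$(Ef(Y))^2\ge\big(1-2P[W_1>a-1/a]\big)^{2r}\ge c, \tag{14}$$
because $P[W_1>a-1/a]\le Ce^{-a^2/2}/a\le C/r$.

*The data distribution:* Let $p_1$ be the standard normal density, and let $p_0(y)=p_1(y)e^{-a^2/2}\cosh(ay)$ be the density at a nonzero position. Put $\Delta=\int_{|y|\le\eta}p_1\le\eta$. Write $p_1-p_0=u+v$, where
$$u=p_1\mathbb 1_{|y|\le\eta}-\Delta p_0,\qquad v=p_1\mathbb 1_{|y|>\eta}-(1-\Delta)p_0 .$$
Then $\|u\|_1\le2\eta$ and $\int v=0$. Since $\cosh(ay)\ge e^{a|y|}/2$,
$$\sigma^2\triangleq\int\frac{v^2}{p_0}\le\int_{|y|>\eta}\frac{p_1^2}{p_0}\le\frac{2e^{a^2/2-a\eta}}{a}\le\frac{2r}{a^2\ell^2}.$$

Given $J$, the density of $(Y_1,\dots,Y_r)$ is
$$P_J=\sum_{l=0}^J\binom JlQ_l, \tag{15}$$
where $Q_l$ is the average, over all sets of $l$ positions, of the product having $p_1-p_0$ at those positions and $p_0$ elsewhere.

To bound $Q_l$ for $1\le l\le D$, expand each factor $u+v$. Fix the $l-s$ positions carrying $u$, and average over the $\binom{r-l+s}{s}\ge(r/l)^s$ choices of the $s$ positions carrying $v$. The corresponding products of $v/p_0$ are orthogonal under the product of the densities $p_0$. Their average thus has $L^2$ norm, and hence $L^1$ norm, at most $(\sigma^2l/r)^{s/2}$. Summing over $s$ with multiplicity $\binom ls$ gives
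$$\|Q_l\|_1\le\big(2\eta+\sigma\sqrt{l/r}\big)^l\le\big(2\eta+\sqrt2/a\big)^l\le(3\eta)^l. \tag{16}$$

*Two distributions for $J$:* Let $\mu_0,\dots,\mu_D$ be the values of the discrete Chebyshev polynomial of degree $\ell$ on $\{0,\dots,D\}$, scaled so that $\sum_J|\mu_J|=2$. This sequence is orthogonal to all polynomials of degree less than $\ell$. The formulas for its endpoint value and norm [18, Sec. 2.8] give
$$\frac{\mu_0^2}{\sum_J\mu_J^2}=\frac{2\ell+1}{D+1}\prod_{i=1}^{\ell}\frac{D+1-i}{D+1+i}.$$
Now $\sum_J\mu_J^2\ge4/(D+1)$, and $(1-x)/(1+x)\ge e^{-3x}$ on $[0,\frac12]$. Hence
$$|\mu_0|\ge D^{-1}e^{-2\ell^2/D}\ge e^{-Ca^2}. \tag{17}$$

Since $\sum_J\mu_J=0$, the positive and negative parts of $\mu$ are probability distributions for $J$. Call them hypotheses $+$ and $-$. By orthogonality, the terms with $l<\ell$ in (15) cancel between the hypotheses. By (16), the resulting data densities satisfy
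$$\|P_+-P_-\|_1\le2\sum_{l=\ell}^D\binom Dl(3\eta)^l\le2\sum_{l\ge\ell}\Big(\frac{3eD\eta}{\ell}\Big)^l\le\frac4{n^2}.$$
The middle term of (13) is the expectation of a function of the data bounded by one. Thus (13), (14), and (17) give, for large $n$,
$$\Gamma\triangleq|E_+V-E_-V|\ge c\kappa^2|\mu_0|-4n^{-2}\ge e^{-Ca^2}.$$

*The lower bound:* Draw the $B$ blocks independently under either hypothesis. Then $\operatorname{tr}K$ has means $m_\pm$ that differ by $B\Gamma$, and standard deviation at most $\sqrt B$. The two distributions of the full data are within $4/n$ in $L^1$. Integrating the triangle inequality against the smaller of the two densities gives
$$E_+|\hat V-m_+|+E_-|\hat V-m_-|\ge B\Gamma(1-2/n).$$
Replacing $m_\pm$ by $\operatorname{tr}K$ costs at most $2\sqrt B=o(B\Gamma)$. So some true image has $E|\hat V-\operatorname{tr}K|\ge B\Gamma/4\ge ne^{-Ca^2}$. This is the stated bound.

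Finally, Stein's statistic $\|g(Y)-Y\|^2+2\operatorname{div}g(Y)-n$ is unbiased for squared bias plus variance [7]. It is a sum of independent block terms, each with second moment at most $n^{o(1)}$ when $\|\tilde x\|_\infty\le\log n$. Its error is therefore at most $n^{1/2+o(1)}$. Subtracting from it any estimate of the squared bias gives an estimate of $\operatorname{tr}K$. The lower bound thus transfers to the squared bias. □

## Appendix B
## Proof of Corollary 2

We estimate the variance at several inflated noise levels and then extrapolate in $\tau$. Constants here depend on $b$, and we may assume that $N$ is large. A1 and A2 hold with $L^2=b$.

Subtracting the stationarity equations for two data vectors gives
$$H\,(g(y)-g(\bar y))=A'(y-\bar y),\qquad H=A'A+\sum_l\gamma_ld_ld_l',$$
where the $\gamma_l\in[0,b]$ are difference quotients of the $\dot\psi_l$. The spectrum of $H$ lies in $[1/b,C]$, and $H$ couples only pixels within distance $2b$. The Neumann series $H^{-1}=C^{-1}\sum_{s\ge0}(I-H/C)^s$ then shows, as in [20], that the entries of $H^{-1}$ decay exponentially with distance. Therefore
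$$|g_j(y)-g_j(\bar y)|\le C\sum_ie^{-c\operatorname{dist}(i,j)}|y_i-\bar y_i| .$$

Let $v_j(\tau)=[K_\tau]_{jj}$. Let $u_j(\tau)$ be the same variance with the noise set to zero beyond distance $\varrho\ge1$ from pixel $j$. The preceding bound gives, for some constant $\alpha>0$,
$$|v_j(\tau)-u_j(\tau)|\le Ce^{-\alpha\varrho},\qquad1\le\tau\le2 .$$

Let $G$ be the pixel value as a function of the $p\le C\varrho^2$ retained noise coordinates. Then
$$u_j(\tau)=\frac1{2(2\pi\tau)^p}\iint\big(G(z)-G(\bar z)\big)^2e^{-(\|z\|^2+\|\bar z\|^2)/(2\tau)}\,dz\,d\bar z$$
is analytic for $\operatorname{Re}\tau>0$. With $\tau^*=|\tau|^2/\operatorname{Re}\tau$, taking absolute values gives
$$|u_j(\tau)|\le\big(|\tau|/\operatorname{Re}\tau\big)^p\,u_j(\tau^*).$$
Since $u_j(\tau^*)\le L^2\tau^*$, it follows that $|u_j(\tau)|\le Ce^{C\varrho^2t^2}$ whenever $|\tau-1|\le8t\le\frac12$.

Take nodes $\tau_l=1+t(1+l/d)$ for $l=0,\dots,d$. Let $\lambda_l$ be the Lagrange weights for evaluating the interpolating polynomial at $\tau=1$. Then $|\lambda_l|\le(2d)^d/(l!\,(d-l)!)$, so $\sum_l|\lambda_l|\le e^{3d}$. Every node is within $2t$ of $1$ and at least $6t$ from the circle $|\tau-1|=8t$. Hermite's contour formula for the interpolation error [17] thus gives
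$$\Big|u_j(1)-\sum_l\lambda_lu_j(\tau_l)\Big|\le C\,3^{-d}e^{C\varrho^2t^2}.$$

Let $S$ be the projection onto the given $N$ pixels, and put $\ell=\log N$. Let $\hat K_l$ be the estimate (7) at noise level $\tau_l$, with $k=\lceil\ell/5\rceil$. By (9), $\operatorname{tr}(S\hat K_l)/N$ estimates the average of $v_j(\tau_l)$ with error at most $Ce^{-t\ell/10}$. Hence $\sum_l\lambda_l\operatorname{tr}(S\hat K_l)/N$ estimates the average of $v_j(1)$ with error at most
$$Ce^{3d}\big(e^{-t\ell/10}+e^{-\alpha\varrho}\big)+C\,3^{-d}e^{C\varrho^2t^2}.$$
Choose $t=\ell^{-1/3}$, $d=\lceil\zeta\ell^{2/3}\rceil$, and $\varrho=4d/\alpha$. For a small enough constant $\zeta>0$, we have $t\ell/10\ge4d$ and $C\varrho^2t^2\le d/2$. The error is then at most $Ce^{-d/2}$. □
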